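# The Randomized Competitive Ratio of Trip-Vehicle Dispatch with Scheduled Requests

Claude

*Autonomous unpublished manuscript*

## Abstract

A transportation platform that takes advance bookings must accept or decline each one before it sees the rest. Huang, Fang, Bei and Fang showed that deterministic algorithms can lose a factor of $4\mu-1$ in this task, where $\mu$ is the ratio between the longest and the shortest trip. We determine how much of this loss randomization removes. The answer depends on the number $N$ of locations: if $N=\mu^{D}$, the optimal competitive ratio is $\mu^{1-2^{-\Theta(D)}}$, up to constant factors. Randomization therefore gives a polynomial improvement in every city of polynomial size, and the improvement disappears at $N=\mu^{\Theta(\log\log\mu)}$. The upper bound is attained in polynomial time for arbitrary fleets. It rests on a random series-parallel cover of the feasible schedules and a greedy rule for a nested norm on that cover. We also show that the ratio is $\Omega(\mu^{0.207})$ on every unit-length road network of diameter $\mu$, even a single street.

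## 1 INTRODUCTION

Ride-hailing and shuttle services let riders book trips ahead of time. An accepted booking fixes where a vehicle must be at a given moment. It may thereby rule out many later bookings, either because they overlap with it or because the vehicle cannot reach them in time.

Huang et al. [11] model such a service in two stages. In Stage 1, scheduled requests arrive in arbitrary order, and each must be assigned to a vehicle or rejected at once. In Stage 2, the fleet serves random on-demand requests around its commitments. For Stage 1 with values equal to trip lengths, they prove that the best deterministic ratio for one vehicle is $4\mu-1$. They also propose a randomized algorithm, RandomBestScore, and evaluate it empirically. It never rejects a request it can serve, so with one vehicle it is subject to the same bound.

This leaves open whether the linear loss is inherent. When there is no travel between jobs, randomization reduces the loss to about $\log\mu$ [13], and one might hope for the same here.

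In this paper we find the form of the optimal randomized ratio for all values of $N$ and $\mu$. With $D=\log N/\log\mu$, it is
$$\mu^{\,1-2^{-\Theta(D)}}$$
up to constant factors (Theorem 1). In particular:

- If $N$ is polynomial in $\mu$, a polynomial-time algorithm is $O(\mu^{1-c})$-competitive for a constant $c>0$. No assumption on the geometry is needed.
- The ratio becomes linear in $\mu$ at $N=\mu^{\Theta(\log\log\mu)}$.

The same bounds hold for the full two-stage problem (Corollary 2), and for deterministic algorithms with a large fleet of identical vehicles (Theorem 3). A polylogarithmic ratio is impossible on every unit-length road network (Theorem 5).

The main step is a result on partial orders. Elements of a known order of size $n$ arrive adversarially, and $L$ of them form a chain. We show that if $n$ is polynomial in $L$, an online algorithm can select a chain of expected size $L^{\Omega(1)}$ (Theorem 2). Such an order may have exponentially many chains, and a single wrong acceptance may exclude the whole optimum.

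## 2 RELATED WORK

The closest work is [11], whose $O(\mu)$ guarantee is the best that we know of for this model. Online car-sharing also requires immediate decisions on bookings. Tight constant ratios are known there for two locations and a fixed booking lead time [12, 14]. When the request distribution is known, constant-factor guarantees exist for related problems with reusable resources [7] and consecutive stays [10]. We assume no distribution on scheduled requests.

Lipton and Tomkins [13] study online interval scheduling with values equal to lengths. Awerbuch et al. [1] show how to commit to one of $m$ known sets with a loss logarithmic in $m$. Here $\log m$ can exceed $\mu$, so this gives no improvement. Bartal, Fiat and Leonardi [4] prove polynomial lower bounds for randomized online independent set, even when the host graph is known. Our lower bounds adapt their recursive construction to travel-time metrics. Online chain partitioning [5] is a different problem, in which every element must be covered.

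Our upper bound borrows several ideas. Recursive guessing of midpoints goes back to Savitch and underlies the quasi-polynomial algorithm of Chekuri and Pál [6]. Fineman [9] uses random pivots, charged to a shrinking set of relevant vertices, for parallel reachability. Raising variables according to a marginal cost is standard in online convex packing [3]. The usual analysis assumes monotone gradients, which our cost function does not have. The reduction from a fleet to one vehicle is that of Awerbuch et al. [2].

## 3 MODEL

We use the Stage 1 model of [11]. A *city* has locations $[N]$ and an integer-valued metric $\delta$ of travel times, with $1\le\delta(u,v)\le\mu$ for $u\ne v$. As in the proofs of [11], the shortest possible trip is normalized to one time step. The horizon is $[T]$. Each vehicle has a *shift*, given by a starting and an ending time-location pair. Waiting and driving empty are free.

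A request $r=(o_r,d_r,t_r)$ asks for a ride from $o_r$ to $d_r\ne o_r$ starting at time $t_r$. Its value is $v_r=\delta(o_r,d_r)$. We call the triple its *type*. Requests arrive in any order, and types may repeat. Each request is irrevocably assigned to a vehicle or rejected on arrival. The goal is to maximize the total value accepted.

Write
$$r\prec r' \quad\text{if}\quad t_r+\delta(o_r,d_r)+\delta(d_r,o_{r'})\le t_{r'} .$$
By the triangle inequality, this is a strict partial order on types. A request is *admissible* for a vehicle if the vehicle could serve it alone within its shift. A vehicle can serve a set of requests exactly when they are admissible and form a chain.

An algorithm knows the city and the fleet. It is $\rho$-*competitive* if $\mathsf{OPT}(\sigma)\le\rho\,\mathbb E[\mathsf{ALG}(\sigma)]$ for every fixed request sequence $\sigma$, where $\mathsf{OPT}$ is the offline optimum. Let $R(N,\mu)$ be the best ratio achievable for all horizons, all fleets, and all cities with at most $N$ locations and travel times at most $\mu$.

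Throughout, $\log$ is to base 2 and $D=\log N/\log\mu$. A long street has $D\approx1$, and a large square grid has $D\approx2$.

## 4 SOLUTION APPROACHES

**Theorem 1.** *There is an absolute constant $C$ such that, for all $N,\mu\ge2$,*
$$C^{-1}\mu^{\,1-2^{-D/C}}\;\le\;R(N,\mu)\;\le\;C\mu^{\,1-2^{-CD}} .$$
*The upper bound is attained by an algorithm whose time per request is polynomial in $N$, $\mu$, $T$ and the fleet size. The lower bound holds for every fleet size.*

This section proves the upper bound. We first study *online chain selection*. A poset $P$ with $n$ elements is known. Some of its elements arrive, each at most once, and the algorithm must irrevocably accept a chain that is as long as possible. We replace $P$ by a tree, select a chain in the tree, and then return to dispatch.

### 4.1 ITINERARY TREES

An *itinerary tree* is a rooted tree whose leaves are labeled by elements of $P$, with repetitions allowed. It has two kinds of internal nodes:

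- A *choice node* has one or more children, which represent alternatives.
- A *series node* has two children. Every label below the first precedes every label below the second.

Thus, if any two leaves in a set have a series node as their lowest common ancestor, their labels are distinct and form a chain.

A *fork of depth $0$* is a leaf. A *fork of depth $s$* consists of a series node, called its top, and a fork of depth $s-1$ in the subtree of each of its children. Its $2^s$ labels form a chain.

We want a small tree in which a given long chain labels a deep fork. Trying every split point at every level would give quasi-polynomial size. Algorithm 1 samples the split points instead and gives later trials smaller budgets.

> **Algorithm 1** BuildTree$(K,s,b)$
>
> 1. Create a choice node $u$ with one leaf child for each $x\in K$.
> 2. If $s=0$, return $u$.
> 3. For $j=1,\dots,b$:
>    - Draw $y_1,y_2,y_3$ independently and uniformly from $K$.
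>    - Let $K_0=\{x\in K:y_1\prec x\prec y_2\}$ and $K_1=\{x\in K:y_2\prec x\prec y_3\}$.
>    - If both are nonempty, give $u$ a series child whose children are BuildTree$(K_0,s-1,\lfloor b/j\rfloor)$ and BuildTree$(K_1,s-1,\lfloor b/j\rfloor)$.
> 4. Return $u$.

**Lemma 1.** *Let $h\ge1$ and $81^h\le n$. BuildTree$(P,h,n^7)$ runs in polynomial time and returns an itinerary tree with at most $n^{16}$ leaves. For every fixed chain of $81^h$ elements, with probability at least $1/2$ the tree contains a fork of depth $h$ whose labels all belong to that chain.*

The proof is in Appendix A. The idea is that a good split is hard to sample only when the chain spans a small part of $K$. In that case a successful trial shrinks $K$ by a comparable factor, so the sampling costs telescope.

### 4.2 SELECTING A CHAIN ONLINE

Give each leaf $\lambda$ a weight $z_\lambda\ge1$. Define the *load* of a node by
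$$
\Phi_u=\begin{cases}
z_u & \text{if $u$ is a leaf},\\
\sum_{w\text{ child of }u}\Phi_w & \text{if $u$ is a choice node},\\
\sqrt{\Phi_w^2+\Phi_{w'}^2} & \text{if $u$ is a series node with children $w,w'$}.
\end{cases}
$$
Let $\Phi(z)$ be the load of the root.

The algorithm simulates many virtual vehicles, called *tokens*, and follows a random one. The load bounds the number of tokens in use. Alternatives need separate tokens, whereas the two sides of a series node can share them. The algorithm gives a leaf another token only when the load barely rises, which forces tokens to be reused many times.

Every node keeps a list of tokens, initially empty. The procedure Supply$(u)$ appends one token to the list of $u$:

- If $u$ is the root, it appends a new token. Tokens are numbered $1,2,\dots$ in order of creation.
- If the parent of $u$ is a series node with a longer list than $u$, it appends the next token of that list.
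- Otherwise, it calls Supply on the parent and appends the token that the parent just received.

For a tree with at most $M$ leaves, where $M\ge2$, and a depth $h\ge1$, set
$$\varepsilon=(2M)^{-2/h},\qquad \theta=2e^{-\varepsilon^2h/16},\qquad U=\lfloor M/\theta\rfloor .$$
Let $\mathbf 1_\lambda$ denote the unit vector of leaf $\lambda$.

> **Algorithm 2** LoadGreedy
>
> 1. Set every $z_\lambda$ to $1$. Draw $i^*$ uniformly from $[2M]$.
> 2. When $x$ arrives, process the leaves $\lambda$ labeled $x$ one by one:
>    - While fewer than $U$ steps have been made in total and $\Phi(z+\mathbf 1_\lambda)-\Phi(z)\le\theta$, make a *step*: increase $z_\lambda$ by 1 and call Supply$(\lambda)$.
> 3. Accept $x$ if one of these leaves received token $i^*$.

**Lemma 2.** *Every load stays in $[1,2M]$, and the accepted elements form a chain. If $S$ steps are made, the expected size of this chain is $S/(2M)$.*

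*Proof.* Initially $\Phi\le M$, and the steps add at most $\theta U\le M$. A parent's load is at least that of each child, which gives the first claim.

Supply preserves the following properties. No list contains a token twice. The lists of the children of a choice node partition its list. The lists of the children of a series node are prefixes of its list, and one of them is the whole list.

Hence list lengths add at choice nodes and take the maximum at series nodes. Leaf $\lambda$ holds $z_\lambda-1$ tokens, so the root holds at most $\Phi(z)\le2M$.

Two leaves that hold the same token cannot have a choice node as their lowest common ancestor. Their labels are therefore distinct and comparable. So each step adds one element to the chain of one token. The steps do not depend on $i^*$, and averaging over $i^*$ completes the proof. ∎

It remains to show that the algorithm does not refuse too many steps.

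**Lemma 3.** *Suppose that all labels of some fork of depth $h$ arrive, either in increasing or in decreasing order, interleaved arbitrarily with other elements. Then LoadGreedy makes $U$ steps. Consequently it accepts at least $\frac18e^{\varepsilon^2h/16}$ elements in expectation.*

The proof is in Appendix B. The two lemmas use only that steps costing more than $\theta$ are refused, and that steps costing at most $\theta/2$ pass the test. Polynomially many bits of precision therefore suffice.

**Theorem 2.** *There is an absolute constant $C_0\ge2$ with the following property. Let $P$ have $n$ elements, let $2\le L\le n$, and put*
$$\Delta=\frac{\log n}{\log L},\qquad \gamma=2^{-C_0\Delta}.$$
*Given $P$ and $L$, a polynomial-time randomized online algorithm accepts a chain of expected size at least $L^{\gamma}/16$ on every input that contains a chain of $L$ elements.*

*Proof.* If $L<81^2$, accept the first element. This suffices because $\gamma\le1/4$.

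Otherwise let $h=\lfloor\frac12\log_{81}L\rfloor$, so that $h\ge1$ and $h\ge(\log L)/26$. Run LoadGreedy with $M=n^{16}$ on BuildTree$(P,h,n^7)$.

By the Erdős–Szekeres theorem [8], any sequence of $L$ distinct numbers has a monotone subsequence of length at least $\sqrt L$. Apply this to the arrival times along the promised chain. We obtain a chain of $81^h$ elements that arrives in increasing or decreasing order, and this chain does not depend on the tree. Lemmas 1 and 3 give an expected size of at least $\frac1{16}e^{\varepsilon^2h/16}$.

Finally, $\varepsilon^2\ge n^{-68/h}=2^{-O(\Delta)}$ and $\Delta\ge1$. So $\varepsilon^2h/16\ge\gamma\ln L$ for a suitable $C_0$. ∎

An elementary argument gives ratio $O(\sqrt n)$ for chain selection. Theorem 2 improves the exponent, as shown in Appendix C.

**Corollary 1.** *For an absolute constant $c>0$, online chain selection in any known poset with $n$ elements has an $O(n^{1/2-c})$-competitive randomized algorithm.*

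### 4.3 SOLVING STAGE 1

**Single-Vehicle Case.** With one vehicle, we may discard inadmissible requests and repeated types.

**Lemma 4.** *For one vehicle, there are polynomial-time algorithms with ratios $2N^2$ and $O(\mu^{1-2^{-C_1D}})$, where $C_1=12C_0+4$.*

*Proof.* For the first ratio, pick a uniformly random origin-destination pair and accept its requests greedily. If its trips have length $\ell$, two of them are compatible exactly when their start times differ by at least $2\ell$. Every optimal request for this pair starts less than $2\ell$ from some accepted request. Each accepted request is that close to at most two optimal ones. This gives ratio $2N^2=2\mu^{2D}$.

If $D\le1/4$, then $2D\le1-2^{-4D}$ by concavity, and the second ratio follows. Assume from now on that $D>1/4$.

Divide start times into consecutive blocks of $\mu$ steps. Choose a random residue modulo 3 and use only the blocks with that residue. A trip followed by an empty drive takes at most $2\mu$ steps, so requests in different chosen blocks are compatible. At the cost of a factor 3, it suffices to compete within each block.

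Fix a block, and let $O$ be the optimal value obtainable from its requests. Then $O\le2\mu$. Follow one of three rules, each with probability $1/3$:

1. Accept the first request.
2. Accept the first request of value at least $\mu^{1/4}$.
3. Apply Theorem 2 with $L=\lceil\sqrt\mu\rceil$ to the types of the block, padded with isolated elements to $n=N^2\mu$.

If $O\le\mu^{3/4}$, rule 1 earns at least $O/\mu^{3/4}$. If the optimum contains a request of value at least $\mu^{1/4}$, rule 2 earns at least $O/(2\mu^{3/4})$. In the remaining case the optimum has more than $\sqrt\mu$ requests, and rule 3 earns at least
$$\mu^{\gamma/2}/16\;\ge\;O/(32\mu^{1-\gamma/2})$$
in expectation. The overall ratio is thus $O(\mu^{1-\gamma/2})$. Since $\Delta\le4D+2\le12D$, we have $\gamma/2\ge2^{-C_1D}$. ∎

**Multi-Vehicle Case.** Order the vehicles and run an independent single-vehicle algorithm for each. Offer each request to the vehicles in order until one accepts it.

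**Lemma 5** (cf. [2])**.** *If each single-vehicle algorithm is $\rho$-competitive, the combined algorithm is $(\rho+1)$-competitive.*

*Proof.* Let $A_c$ and $O_c$ be the requests that the algorithm and the optimum assign to vehicle $c$. Let $A=\bigcup_cA_c$, and write $v(\cdot)$ for total value.

Condition on the random choices of the vehicles before $c$. The input of $c$ is then fixed, and it contains $O_c\setminus A$. Hence $\rho\,\mathbb E[v(A_c)]\ge\mathbb E[v(O_c\setminus A)]$. The sets $O_c$ are disjoint, so summing over $c$ gives $\rho\,\mathbb E[v(A)]\ge\mathsf{OPT}-\mathbb E[v(A)]$. ∎

Lemmas 4 and 5 prove the upper bound of Theorem 1. A large fleet can also take the place of randomness.

**Theorem 3.** *There is a polynomial $p$ such that, if the fleet consists of at least $p(N,T)$ vehicles with a common shift, some deterministic algorithm is $O(\mu^{1-2^{-C_1D}})$-competitive.*

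The proof is in Appendix D.

### 4.4 ADDING STAGE 2

Now let on-demand requests with a known distribution arrive during the day, as in [11]. The benchmark is the best policy that knows all scheduled requests in advance and learns the on-demand requests in real time.

**Corollary 2.** *The optimal competitive ratio for the two-stage problem lies between $R(N,\mu)$ and $R(N,\mu)+1$.*

*Proof.* For the lower bound, take no on-demand requests.

For the upper bound, let $O_1$ be the Stage 1 optimum. Let $O_2$ be the optimal expected on-demand value of a fleet with no bookings. Such a fleet can imitate the benchmark by driving the booked trips empty, so the benchmark earns at most $O_1+O_2$.

With probability $\rho/(\rho+1)$, run a $\rho$-competitive Stage 1 algorithm. Otherwise, reject all bookings and follow the optimal Stage 2 policy. The expected value is at least $(O_1+O_2)/(\rho+1)$. ∎

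For one vehicle, the DPDA algorithm of [11] computes the Stage 2 policy in polynomial time. For a fleet, any $\alpha$-approximate Stage 2 policy gives ratio $\rho+\alpha$ in the same way.

## 5 LOWER BOUNDS

The hard city consists of $q$ long parallel roads. Bookings first appear on the first half of every road, and then on the second half of just one. Each half has the same structure recursively.

**Theorem 4.** *For all integers $q\ge2$, $h\ge0$ and $k\ge1$, there are a city and a fleet of $k$ vehicles on which every randomized algorithm has ratio at least $2^h/(1+1/q)^h$. The city has at most $(2q)^h+1$ locations and travel times at most $2^h$.*

The proof is in Appendix E. This instance has $n=(2q)^h$ possible requests and an optimal chain of length $L=2^h$. It therefore also shows that $\gamma$ in Theorem 2 must be exponentially small in $\Delta$.

*Proof of the lower bound in Theorem 1.* Suppose first that $D>4$. Take $h=\lfloor\log\mu\rfloor$ and $q=\lfloor2^{D-2}\rfloor\ge2^D/5$. Then $(2q)^h+1\le N/\mu+1\le N$, and the ratio is at least
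$$2^he^{-h/q}\;\ge\;\tfrac12\mu^{1-(\log e)/q}\;\ge\;\tfrac12\mu^{1-2^{3-D}}\;\ge\;\tfrac12\mu^{1-2^{-D/4}} .$$

If $D\le4$, take $q=2$ and the largest $h$ with $2^h\le\mu$ and $4^h+1\le N$. Then $2^h\ge\frac12\min\{\mu,\sqrt N\}\ge\frac12\mu^{D/4}$. Since $\log(4/3)>0.4$, the ratio is at least
$$(4/3)^h\;\ge\;\tfrac12\mu^{D/10}\;\ge\;\tfrac12\mu^{1-2^{-D/10}} .\qquad ∎$$

A polynomial loss does not require a specially built city.

**Theorem 5.** *Let $\delta$ be the shortest-path metric of any connected graph with unit-length edges and diameter $\mu$. For every fleet size, and for a suitable horizon and shifts, every randomized algorithm has ratio $\Omega(\mu^{1-\log_43})=\Omega(\mu^{0.207})$.*

The proof is in Appendix F.

## 6 CONCLUSION AND FUTURE WORK

We have shown that the randomized competitive ratio for scheduled ride requests is $\mu^{1-2^{-\Theta(D)}}$, with or without on-demand requests. On every unit-length road network of polynomial size, the ratio lies between two positive powers of $\mu$, both with exponent below 1.

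The result is asymptotic. The constant $C$ and the degree of the running time are large, and we do not claim an improvement on instances of practical size. Three questions remain. What is the exact exponent on a street or a grid? Is the gap between the exponent and 1 equal to $2^{-(1+o(1))D}$ for large $D$, as in Theorem 4? Can the load function be combined with the CST-function of [11], so that one vehicle earns from both kinds of request on the same day with a stronger guarantee?

# Appendices

## A Proof of Lemma 1

**Validity and size.** All labels produced by a call lie in its set $K$. Every element of $K_0$ precedes $y_2$, which precedes every element of $K_1$. So the output is an itinerary tree.

A call with parameters $s,b$ produces at most $n5^sb^2$ leaves. This is clear for $s=0$, and it follows for $s\ge1$ by induction from
$$n+2\sum_{j\ge1}n5^{s-1}(b/j)^2\le nb^2(1+3.3\cdot5^{s-1})\le n5^sb^2 .$$
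The same recursion bounds the number of trials by $5^sb^2$. Since $5^h\le n$ and $b=n^7$, the claims on size and time follow.

**A hierarchy inside the chain.** Let the chain be $x_1\prec\dots\prec x_\ell$, with $\ell=81^h$. For a nonempty integer interval $J\subseteq[\ell]$, define
$$\langle J\rangle=\{x\in P:x_{\min J}\preceq x\preceq x_{\max J}\},\qquad \operatorname{vol}(J)=|\langle J\rangle| .$$
Define $a>0$ by $9^{ah}=n$.

For binary strings $\omega$ of length at most $h$, we construct nonempty intervals $I_\omega$ and numbers $m_\omega$ such that
$$\operatorname{vol}(I_\omega)\le m_\omega,\qquad |I_\omega|\ge\ell\,9^{-|\omega|}(m_\omega/n)^{1/a}.\tag{1}$$
For the empty string, take $[\ell]$ and $n$.

Given $I_\omega$ with $|\omega|<h$, let $J_\omega$ be a nonempty subinterval of $I_\omega$ that maximizes $|J|^a/\operatorname{vol}(J)$. Comparing it with $I_\omega$ and using (1) gives
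$$|J_\omega|\;\ge\;\ell\,9^{-|\omega|}\big(\operatorname{vol}(J_\omega)/n\big)^{1/a}\;\ge\;81^h\,9^{-(h-1)}\,9^{-h}=9 .\tag{2}$$
We can therefore cut $J_\omega$ into five consecutive pieces, each of length at least $\lfloor|J_\omega|/5\rfloor\ge|J_\omega|/9$. Let $I_{\omega0}$ and $I_{\omega1}$ be the second and fourth pieces, and set $m_{\omega0}=m_{\omega1}=\operatorname{vol}(J_\omega)$. The first inequality of (2) shows that (1) is preserved.

By the maximality of $J_\omega$, each of the five pieces $J$ satisfies
$$\operatorname{vol}(J)\ge9^{-a}\operatorname{vol}(J_\omega).\tag{3}$$
This construction does not depend on the algorithm's samples.

**Sampling the hierarchy.** Imagine that every call with $s>0$ makes infinitely many trials. The actual tree is a truncation of this infinite tree. We identify, for each $\omega$, a call at recursion depth $|\omega|$ whose set $K^\omega$ satisfies
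$$\langle I_\omega\rangle\subseteq K^\omega,\qquad |K^\omega|\le m_\omega .\tag{4}$$
For the empty string, use the initial call.

Let $|\omega|<h$. Call a trial of the call for $\omega$ *successful* if $y_1,y_2,y_3$ lie in the sets $\langle J\rangle$ of the first, third and fifth pieces of $J_\omega$, respectively. By (3) and (4), each trial succeeds with probability at least
$$p_\omega=\big(9^{-a}\operatorname{vol}(J_\omega)/m_\omega\big)^3 .$$
After a successful trial,
$$\langle I_{\omega0}\rangle\subseteq K_0\subseteq\langle J_\omega\rangle,\qquad \langle I_{\omega1}\rangle\subseteq K_1\subseteq\langle J_\omega\rangle .$$
Let $j_\omega$ be the index of the first successful trial, and use its two recursive calls for $\omega0$ and $\omega1$. They satisfy (4).

When $|\omega|=h$, the call for $\omega$ has a leaf labeled $x_i$ for some $i\in I_\omega$. These leaves, with the series nodes of the chosen trials, form a fork of depth $h$.

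Conditioned on the trials of its ancestors, $j_\omega$ has mean at most $1/p_\omega$. Along any root-to-leaf path of the fork, the volume ratios in $1/p_\omega$ telescope. Hence
$$\mathbb E\Big[\prod j_\omega\Big]\le\prod p_\omega^{-1}\le9^{3ah}n^3=n^6 .$$
By Markov's inequality and a union bound, all $2^h$ such products are at most $n^7$ with probability at least $1-2^h/n\ge1/2$.

Since $\lfloor\lfloor b/j\rfloor/j'\rfloor=\lfloor b/(jj')\rfloor$, a nested sequence of trials is executed whenever the product of its indices is at most the initial budget $n^7$. On the event above, the whole fork therefore belongs to the actual tree. ∎

## B Proof of Lemma 3

The function $\Phi$ is convex and nondecreasing, and it is differentiable when all weights are positive. By the chain rule,
$$\frac{\partial\Phi}{\partial z_\lambda}=\prod_u\sqrt{1-\frac{\Phi_{\bar u}^2}{\Phi_u^2}} ,\tag{5}$$
where $u$ ranges over the series ancestors of $\lambda$, and $\bar u$ is the child of $u$ whose subtree does not contain $\lambda$. The same formula applies in every subtree. So raising one weight by 1 raises any load by at most 1.

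Suppose that fewer than $U$ steps are made. Then the processing of every leaf ends with a refusal on grounds of cost.

For a node $u$ of the fork, let $F(u)$ be its load just after the last fork leaf below it has been processed. Loads never decrease over time or toward the root. Thus $F$ is nonincreasing down the fork, and $1\le F\le2M$ by Lemma 2.

The fork's labels arrive in monotone order. At each series node $u$ of the fork, one of the two subforks is therefore processed entirely before the other. Let $u^-$ and $u^+$ be the tops of the earlier and the later subfork.

Walk down the fork from its top. At $u$, move to $u^-$ if $F(u^-)<\varepsilon F(u)$, and move to $u^+$ otherwise. Let $\lambda$ be the leaf reached after $h$ moves. If $k$ moves are of the first kind, then $1\le F(\lambda)\le2M\varepsilon^k$, so $k\le h/2$. At least $h/2$ moves are therefore of the second kind.

Let $z$ be the weights at the moment a step at $\lambda$ is refused, and let $z'=z+\mathbf 1_\lambda$. Consider a node $u$ at which the walk moved to $u^+$. Its earlier subfork has already been processed, so
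$$\Phi_{\bar u}(z')\ge F(u^-)\ge\varepsilon F(u).$$
Also $\Phi_u(z')\le F(u)+1\le2F(u)$. The factor of $u$ in (5), evaluated at $z'$, is thus at most $\sqrt{1-\varepsilon^2/4}\le e^{-\varepsilon^2/8}$. All other factors are at most 1. By convexity,
$$\Phi(z')-\Phi(z)\le\frac{\partial\Phi}{\partial z_\lambda}(z')\le e^{-\varepsilon^2h/16}=\theta/2 .$$
This contradicts the refusal, so $U$ steps are made.

Finally, $\theta\le2\le M$ gives $U\ge M/(2\theta)$. By Lemma 2, the expected number of accepted elements is at least $1/(4\theta)=\frac18e^{\varepsilon^2h/16}$. ∎

## C Proof of Corollary 1

Let $n\ge2$, $L=\lceil n^{1/4}\rceil$ and $c=2^{-4C_0}/8$. Before any arrival, repeatedly remove from $P$ a chain with at least $n^{1/2+c}$ elements, until none remains. At most $n^{1/2-c}$ chains are removed.

Choose uniformly among three rules: accept the first element; apply Theorem 2 to the original poset with this $L$; or accept all arrivals from one uniformly random removed chain, if there is one.

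If $\mathsf{OPT}<L$, the first rule has ratio $O(n^{1/4})$. If $L\le\mathsf{OPT}\le2n^{1/2+c}$, the second rule earns at least $n^{2c}/16$, because $\Delta\le4$. If $\mathsf{OPT}>2n^{1/2+c}$, the removed chains contain at least half of the optimum, so the third rule earns at least $\mathsf{OPT}/(2n^{1/2-c})$. In each case the ratio is $O(n^{1/2-c})$. ∎

## D Proof of Theorem 3

We fix a small set of random seeds, in the manner of Newman [15]. Let $\rho\le2N^2+1$ be the better of the two ratios given by Lemmas 4 and 5. Let $k$ be the fleet size and $W\le N^2T$ the number of admissible types. Put $b=\lfloor k/(2W)\rfloor$, and choose the polynomial $p$ so that
$$b>32\rho W^2\ln(W+1).$$
Then $2bW\le k\le4bW$. No solution serves more than $k$ requests of one type, so we ignore all but the first $k$ of each type.

**The algorithm.** Reserve $b$ vehicles for each type, and give them its first $b$ requests. Let $B$ be the total value that they earn.

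Group the later requests of each type into consecutive bundles of $b$. When the first member of a bundle arrives, append one request of that type to an auxiliary sequence $\sigma'$. Run $b$ copies of the randomized algorithm on $\sigma'$, each with its own $W$ vehicles and a fixed seed. Dispatch the $s$-th member of a bundle as copy $s$ dispatched the corresponding auxiliary request.

**The seeds.** Let $O'$ be the optimum of $\sigma'$ with $W$ vehicles. With a random seed, a copy earns a value in $[0,O']$ with mean at least $O'/\rho$. By the Chernoff bound, $b$ independent copies earn less than $bO'/(2\rho)$ in total with probability at most $e^{-b/(8\rho)}$.

The sequence $\sigma'$ has length at most $4W^2$, so there are at most $(W+1)^{4W^2}$ possibilities. By the choice of $b$, some fixed seeds give a total of at least $bO'/(2\rho)$ on all of them.

**The ratio.** Only the last bundle of a type can be incomplete. The value of its missing members is at most what the reserved vehicles earned on that type. Hence
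$$\mathsf{ALG}\ge\max\{B,\;bO'/(2\rho)\}.$$

With a common shift, the offline problem is a maximum-value flow problem in the time-expanded network. Each type is an arc whose capacity is its multiplicity, and waiting and empty driving are uncapacitated arcs of value zero.

Take an optimal solution, replace the requests among the first $b$ of each type by empty drives, and divide the flow by $4b$. The result is a fractional solution for $\sigma'$ with at most $W$ vehicles and value at least $(\mathsf{OPT}-B)/(4b)$. By flow integrality, $O'$ is at least this value. Therefore
$$\mathsf{OPT}\le B+4bO'\le(1+8\rho)\,\mathsf{ALG}.\qquad ∎$$

## E Proof of Theorem 4

**The city.** Let $G_0$ be a single arc. The graph $G_{j+1}$ consists of $q$ *roads* that share only their source and sink. Each road is two copies of $G_j$ in series.

The graph $G_h$ has $(2q)^h$ arcs, and hence at most $(2q)^h+1$ vertices. Its vertices lie in layers $0,\dots,2^h$, and every arc advances one layer. Let $\delta$ be the undirected shortest-path metric. Any two vertices are joined by a walk through the source and a walk through the sink whose lengths sum to $2^{h+1}$. So all distances are at most $2^h$.

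Every vehicle starts at the source at time 1 and ends at the sink at time $2^h+1$. An arc leaving layer $i$ represents a request of value 1 at time $i+1$. A vehicle must advance one layer per time step. It can therefore serve a set of these requests exactly when they lie on one directed path.

**The input.** Let $\sigma_0$ consist of the single arc. To generate $\sigma_{j+1}$, present an independent sample of $\sigma_j$ in the first half of each road, one road after another. Then choose a road uniformly at random and present a fresh sample of $\sigma_j$ in its second half. By induction, $\sigma_h$ always contains a whole source-sink path.

**One vehicle.** Put $g_j=(1+1/q)^j$. We prove the following claim by induction on $j$:

> Condition on any nonempty prefix of $\sigma_j$. An online rule that accepts arcs of a single directed path, starting no earlier than the last arc of the prefix, accepts at most $g_j$ arcs in expectation.

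It suffices to consider deterministic rules, and the case $j=0$ is clear.

For $j+1$, condition further on the input up to the rule's first acceptance. All accepted arcs lie on the road of that arc. If the arc is in the second half of its road, the inductive claim gives the bound $g_j$. If it is in the first half, the inductive claim bounds the expected gain in that half by $g_j$. The second half of the same road is presented with conditional probability $1/q$, and it then contributes at most $g_j$ in expectation. The total is at most $(1+1/q)g_j=g_{j+1}$.

**The fleet.** Repeat every request of $\sigma_h$ consecutively $k$ times. The optimum is $k2^h$. The repetitions reveal no further information, so the acceptances of each vehicle form an online rule as in the claim. Any randomized algorithm thus earns at most $kg_h$ in expectation over the input. It follows that its expected value is at most $kg_h$ on some fixed input. ∎

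## F Proof of Theorem 5

Assume $\mu\ge2$. The graph contains a shortest path with $\mu$ edges. Number its vertices $0,\dots,\mu$, so that $\delta(u,v)=|u-v|$ on this path. Let $m=4^h$ be the largest power of 4 with $2m\le\mu$. Every vehicle starts at vertex $m$ at time 1 and ends there at time $2m+1$.

Associate with each cell $(a,b)\in\{0,\dots,m-1\}^2$ the request from $m+a-b$ to $m+a-b+1$ at time $a+b+1$. All these requests are admissible and have value 1. The condition $(a,b)\prec(a',b')$ reads
$$|(a'-a-1)-(b'-b)|\le(a'-a-1)+(b'-b),$$
which is equivalent to $a'>a$ and $b'\ge b$.

Take $q=2$ in Appendix E, and map the arcs of $G_h$ to cells recursively. Divide the current square into a $4\times4$ array of subsquares. Place the two halves of the first road in subsquares $(0,2)$ and $(1,3)$. Place those of the second road in $(2,0)$ and $(3,1)$.

Within a road, every cell of the first half precedes every cell of the second. Cells of different roads are incomparable, because the first road has smaller first coordinates and larger second coordinates. The map therefore preserves both comparability and incomparability.

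The analysis of Appendix E now applies unchanged. Since $m>\mu/8$, it gives a ratio of at least $(4/3)^h=\Omega(\mu^{1-\log_43})$. ∎
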